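# A Short Proof of Differentially Private Pattern Counting in Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the pattern counting problem, each of $v$ servers knows one attribute of the same $m$ users, and a coordinator must estimate how often each combination of attribute values occurs. Cohen-Addad, Kacham, Mirrokni and Zhong showed how to do this with differentially private messages, and how to trade accuracy for communication. Their proof analyzes a randomized response protocol and then a subsampled version of it, using three tail bounds in total.

We prove the whole theorem in one step. The servers report on one random user from each block of users, and each report is a list of random signs of which at most one is biased. Every estimate is then a scaled sum of independent signs, so a single application of Hoeffding's inequality covers the entire trade-off. The resulting bounds have explicit constants and hold for every $\varepsilon>0$, and the communication bound holds on every run.

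## 1 Introduction

Vertical federated learning (VFL) concerns a table whose rows are users and whose columns belong to different organizations. No organization can compute a statistic involving several columns alone, and none wants to disclose its own column. Differential privacy (DP) makes the second concern precise: the messages exchanged must reveal little about any one entry of the table.

Cohen-Addad, Kacham, Mirrokni and Zhong [5] developed several primitives for this setting. The central one is *pattern counting*, on which they build their algorithms for $\ell_p$ moment estimation and clustering. Their main theorem is [5, Theorem 1.3], whose full form has two parts. Theorem B.1 of [5] gives error roughly $\sqrt m/\varepsilon^v$. Theorem B.2 of [5] multiplies the communication by $p\le 1$ and the error by $1/\sqrt p$.

We give one short, self-contained proof of both guarantees, using a different algorithm. The applications and the sketching results of [5] are not revisited. The statement and the idea appear below, and the complete proof is in §B.

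### 1.1 Definitions

We use the model of [5]. Server $j\in[v]$ holds a vector $x^{(j)}\in\mathbb R^m$ and sends messages to a central coordinator. Two inputs are *neighbors* if they differ in a single entry $x^{(j)}[i]$, by any amount.

**Definition 1.1** (DP in VFL). An algorithm is $\varepsilon$-DP in VFL if replacing the input by a neighbor multiplies the probability of any set of transcripts by at most $e^\varepsilon$. The transcript consists of all messages and all public random choices.

**Definition 1.2** (Pattern counting). Let $\Sigma=\{0,1,\dots,M\}$. A *pattern* is a tuple $\rho=(\rho^{(1)},\dots,\rho^{(v)})\in\Sigma^v$. User $i$ *matches* $\rho$ if $x^{(j)}[i]=\rho^{(j)}$ for all $j\in[v]$. The task is to estimate, for every $\rho$, the number $\mathrm{count}_\rho$ of users who match it.

### 1.2 Our Results

**Pattern counting.** We recover the theorem of [5] with its full communication trade-off.

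**Theorem 1.3** (Simplified version of Theorem B.1). *Let $\varepsilon\in(0,1)$, $M\ge1$ and $p\in[1/m,1]$. There is a non-interactive $\varepsilon$-DP VFL algorithm in which each server sends $O(Mpm)$ bits and, with probability at least $0.99$, every pattern $\rho$ receives an estimate*
$$\overline{\mathrm{count}}_\rho\in\mathrm{count}_\rho\pm\sqrt{m/p}\cdot(1/\varepsilon)^v\cdot O_v\big(\sqrt{\log(M+1)}\big).$$

As in [5], the servers share a random sample of users when $p<1$, they share no randomness when $p=1$, and the algorithm is also locally private (§D). The logarithm appears under a square root here but not in the statements of [5]. This gain is incidental, since their tail bounds essentially give it too.

**What is simpler.** The proof in [5] is already elementary. We keep its idea of multiplying one report from each server, as well as its use of Hoeffding's inequality and a union bound. The remaining steps shrink or disappear.

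| Step | Proof in [5] | This proof |
|---|---|---|
| Privacy | Indicator vectors, the randomized response theorem, composition over two changed bits | One ratio of probabilities |
| Summands | Recenter each bit, then bound the size of the product | Products of signs are signs |
| Error from noise | Hoeffding's inequality | Hoeffding's inequality |
| Error from sampling | Bernstein's inequality, given the noise | No separate step |
| Message size | A tail bound on the sample size | Fixed in advance |

### 1.3 Our Techniques

**One biased sign.** Start with two servers and one user. Each server sends an independent random sign for every symbol in $\Sigma$. All these signs are fair, except that the one at the user's true value has a small mean $\theta$. The message is pointwise within a factor $1\pm\theta$ of the uniform distribution, so it is private.

To test a pattern, the coordinator multiplies the two signs that the pattern selects. The product has mean $\theta^2$ if the user matches. Otherwise one factor is fair, and the mean is $0$. With $v$ servers, $\theta^2$ becomes $\theta^v$. Reports of this kind are known from the single-attribute setting [6, 1]; see §C.

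**One user per block.** In [5], each user is kept independently with probability $p$. Ignoring factors of $\varepsilon$, the estimate is then a sum of $m$ terms of size up to $1/p$. Hoeffding's inequality gives only $\sqrt m/p$ for such a sum, which is why a variance-sensitive inequality is used there. The random size of the sample needs a further bound.

We instead cut the users into about $pm$ blocks of size about $1/p$ and draw one user from each. This is classical stratified sampling [4]. The estimate now has only about $pm$ terms, so Hoeffding's inequality gives the desired $\sqrt{pm}/p=\sqrt{m/p}$. Each term is a single scaled sign that contains both the choice of the user and the privacy noise, so the two sources of error never have to be separated. Since the blocks are disjoint, no user is reported twice, even though the draws are independent.

## A Preliminaries

We write $[n]=\{1,\dots,n\}$, and $a\pm c$ for the interval $[a-c,a+c]$. A *sign* is a random variable with values in $\{-1,1\}$. A sign of mean $\mu$ equals $1$ with probability $(1+\mu)/2$, and it is *fair* if $\mu=0$.

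The only tool we need is the following case of Hoeffding's inequality. We include the standard proof.

**Lemma A.1** (Hoeffding [7]). *If $S$ is a sum of $n$ independent signs and $L>0$, then $\Pr\big[\,|S-\mathbf E S|\ge\sqrt{2nL}\,\big]\le2e^{-L}$.*

*Proof.* For a sign $X$, let $f(\lambda)=\ln\mathbf E e^{\lambda X}$. Since $X^2=1$, we have $f''=1-(f')^2\le1$, so $f(\lambda)\le\lambda\,\mathbf EX+\lambda^2/2$. By independence, $\mathbf E e^{\lambda(S-\mathbf ES)}\le e^{n\lambda^2/2}$. Markov's inequality with $\lambda=\sqrt{2L/n}$ and with $\lambda=-\sqrt{2L/n}$ bounds each tail by $e^{-L}$. □

## B Pattern Counting

Set $\theta=\varepsilon/(2+\varepsilon)$. For $a\in\mathbb R$, let $\mathrm{Enc}(a)\in\{-1,1\}^\Sigma$ be a vector of independent signs whose $k$-th coordinate has mean $\theta$ if $k=a$ and is fair otherwise.

> **Algorithm 1:** Pattern Counting via One Sign per Block
>
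> **Input:** A vector $x^{(j)}\in\mathbb R^m$ at each server $j$, and parameters $M,\varepsilon,p$
>
> **Output:** An estimate $\overline{\mathrm{count}}_\rho$ for every $\rho\in\Sigma^v$
>
> 1. Let $b=\lceil1/p\rceil$ and $n=\lceil m/b\rceil$. Split the users into $n$ consecutive blocks of size $b$, filling the last block with dummy users whose attributes all equal $-1$.
> 2. Independently for each $t\in[n]$, draw a public, uniformly random user $i_t$ from block $t$.
> 3. **Each server $j$** sends $z^{(j)}_t=\mathrm{Enc}(x^{(j)}[i_t])$ for all $t\in[n]$, using fresh private randomness each time.
> 4. **The coordinator** computes $X_\rho[t]=\prod_{j\in[v]}z_t^{(j)}[\rho^{(j)}]$ and returns $\overline{\mathrm{count}}_\rho=b\,\theta^{-v}\sum_{t\in[n]}X_\rho[t]$.

**Theorem B.1** (Pattern counting). *Let $\varepsilon>0$, $\gamma\in(0,1)$, $M\in\mathbb Z_{\ge0}$ and $p\in[1/m,1]$. Algorithm 1 is $\varepsilon$-DP in VFL, and each server sends at most $2(M+1)pm$ bits. With probability at least $1-\gamma$, all $\rho\in\Sigma^v$ satisfy*
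$$\big|\overline{\mathrm{count}}_\rho-\mathrm{count}_\rho\big|\le\Big(1+\frac2\varepsilon\Big)^v\sqrt{\frac{8mL}{p}},\qquad\text{where }L=\ln\frac{2(M+1)^v}{\gamma}.$$

*Proof.* **Privacy.** At most one coordinate of $\mathrm{Enc}(a)$ is biased, so for every $a$, every outcome has probability in $2^{-(M+1)}(1\pm\theta)$. The sample does not depend on the data. Given the sample, the reports are independent, and changing one entry affects at most one of them. The probability of a transcript therefore changes by a factor of at most $(1+\theta)/(1-\theta)=1+\varepsilon\le e^\varepsilon$.

**Communication.** Since $1\le 1/p\le m$, we have $1/p\le b\le2/p$ and $nb\le m+b\le2m$. Each server thus sends $(M+1)n\le2(M+1)pm$ bits.

**Approximation.** Fix $\rho$. The signs $X_\rho[1],\dots,X_\rho[n]$ are independent, because different blocks use separate randomness. Given $i_t$, the $v$ factors of $X_\rho[t]$ are independent, so $X_\rho[t]$ has conditional mean $\theta^v$ if $i_t$ matches $\rho$ and $0$ otherwise. Each user is drawn with probability $1/b$, and dummy users match nothing. Hence $\mathbf E\big[\overline{\mathrm{count}}_\rho\big]=\mathrm{count}_\rho$. By Lemma A.1,
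$$\big|\overline{\mathrm{count}}_\rho-\mathrm{count}_\rho\big|\le b\,\theta^{-v}\sqrt{2nL}\le\theta^{-v}\sqrt{8mL/p}$$
except with probability at most $2e^{-L}=\gamma/(M+1)^v$. As $1/\theta=1+2/\varepsilon$, a union bound over the $(M+1)^v$ patterns finishes the proof. □

*Remark B.2* (The bounds as stated in [5]). For $\varepsilon,\gamma\in(0,1/2)$, Theorems B.1 and B.2 of [5] assert communication $O(Mpm)$ and error $C_v\sqrt{m/p}\,\Lambda/\varepsilon^v$, where $\Lambda=\ln(M^v/\gamma)$. The first of them is the case $p=1$. Both need $M\ge1$ for $\Lambda$ to be defined.

In this range $\Lambda\ge\ln2>1/2$, so $L\le(v+1)\ln2+\Lambda\le2(v+2)\Lambda^2$. Also $1+2/\varepsilon\le3/\varepsilon$. Our Theorem B.1 therefore gives both guarantees with
$$C_v=4\cdot3^v\sqrt{v+2}.$$
The range of $p$ in [5] is $p=\Omega(\log(1/\gamma)/m)$. If the hidden constant permits $p<1/m$, run Algorithm 1 with $1/m=O(p)$ in place of $p$. If nonnegative estimates are wanted, replace negative ones by $0$, which cannot increase the error.

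*Remark B.3* (One bit per report). With more public randomness, the device of [1, §3.2] reduces each server's message to at most $2pm$ bits, whatever $M$ is. For $s\in\{-1,1\}^\Sigma$ and $a\notin\Sigma$, put $s[a]=0$. For each report, publish an independent uniform $r\in\{-1,1\}^\Sigma$. A server holding $a$ sends a single sign $y$ with conditional mean $\theta\,r[a]$, and the coordinator uses $yr$ as the report. Then
$$\Pr[yr=s]=\sum_{u\in\{-1,1\}}\Pr[r=us]\cdot\frac{1+\theta s[a]}2=2^{-(M+1)}(1+\theta s[a])=\Pr[\mathrm{Enc}(a)=s],$$
so the accuracy is unchanged. Given $r$, each value of $y$ has probability in $(1\pm\theta)/2$, so the privacy bound is unchanged too.

## C Other Related Work

The closest work is [5], and we know of no other earlier proof of its full trade-off. The ingredients used here are all known. Our contribution is to combine them so that the theorem needs only one tail bound.

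The encoder is a form of Warner's randomized response [13] and belongs to the family of unary encodings studied in [11]. A table of bits that are fair for absent items and slightly biased for present ones was used by Dwork, Naor, Pitassi, Rothblum and Yekhanin [6]. For $v=p=1$, our estimates have the same distribution, up to the choice of bias, as those of the basic frequency oracle of Bassily, Nissim, Stemmer and Thakurta [1, §3.2]. Our accuracy argument then reduces to theirs. Bassily and Smith [2], building on [10], showed that one-bit reports suffice for pure local privacy with public coins. Drawing one unit per stratum is a standard survey design [4].

With several parties, McGregor et al. [10] studied private inner products and Hamming distance for two servers. Kairouz, Oh and Viswanath [8] analyzed the XOR of randomized responses, which is a product of signs. Estimators of joint frequencies from separately randomized attributes appear in [12, 14, 3]. Li, Wang and Li [9] use such an estimator as a baseline for VFL clustering and record its variance of order $m/\varepsilon^{2v}$.

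## D Local Differential Privacy

Appendix H of [5] observes that their algorithm remains usable when every entry of the table is held by a different party. The same is true of Algorithm 1. Once the public sample is fixed, each report is $\mathrm{Enc}$ applied to one attribute of one user. The privacy step of Theorem B.1 shows that
$$\Pr[\mathrm{Enc}(a)=s]\le e^\varepsilon\Pr[\mathrm{Enc}(a')=s]\qquad\text{for all }a,a',s.$$
Users can therefore run $\mathrm{Enc}$ themselves and need not trust the servers. As in [5], the parameter $\varepsilon$ protects a single attribute. Changing all $v$ attributes of a user costs at most $v\varepsilon$.
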